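# Sharp approximation thresholds for the nearest transition matrix of prescribed rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well the nearest $n\times n$ transition matrix of rank at most $r$ can be approximated in polynomial time, for arbitrary rational data and in the Frobenius norm. For fixed $r$ we attain the ratio $O(n^{3/4})$, and for every fixed $r\ge12$ we prove that the ratio $n^{3/4-\varepsilon}$ is NP-hard. For doubly stochastic matrices the same statements hold with exponent $1/2$. If the output may have rank $r+k$, where $k\ge1$ and $r\ge40k+12$ are fixed, the optimal exponent is $1/2$ for both structures. In contrast, an output rank polynomial in $r$, $1/\varepsilon$ and $\log n$ permits the ratio $1+\varepsilon$. This is obtained by rounding the solution of one nuclear norm problem, with all constraints preserved exactly.

## 1 Introduction

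Let $\Re^{n\times n}$ carry the Frobenius norm $\|\cdot\|$, and write $\|\cdot\|_*$ and $\|\cdot\|_2$ for the nuclear and operator norms. With $e$ denoting the all-ones vector, the sets of transition matrices and doubly stochastic matrices are

$$\mathcal T=\{X\in\Re^{n\times n}: X\ge0,\ Xe=e\},\qquad \mathcal D=\{X\in\mathcal T: X^Te=e\}.$$

Given $P\in\Re^{n\times n}$ and $\Omega\in\{\mathcal T,\mathcal D\}$, we consider the structured low rank approximation problem

$$\delta_r(P,\Omega):=\min\big\{\|X-P\| : X\in\Omega,\ \operatorname{rank}X\le r\big\}.\tag{1}$$

The case $r=1$ is convex, so we assume $2\le r\le n$. An algorithm has *ratio $\alpha$ with output rank $r'$* if, for every $P$, it returns $X\in\Omega$ with $\operatorname{rank}X\le r'$ and $\|X-P\|\le\alpha\,\delta_r(P,\Omega)$.

Low rank transition matrices are a main motivation of Jiang, Sun and Toh [11], who designed a partial proximal point algorithm for a class of convex models that includes

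$$\min\Big\{\tfrac12\|X-P\|^2+\rho\|X\|_* : X\in\Omega\Big\}.\tag{2}$$

They observed that the regularizer need not produce a prescribed rank, and they closed by asking for an efficient algorithm for the best structured approximation of prescribed rank. For their two stochastic structures, this is problem (1).

Several approaches to such problems have been studied. Projection methods [5, 15] and the majorized penalty method [9] are local. Error bounds [4, 14] yield exact penalties for rank constraints, but the penalized problems remain nonconvex. In [19, 20], low rank transition matrices are estimated with statistical guarantees when the data come from a trajectory of a chain. For the related problem of nonnegative factorization, Arora et al. [3] bound the error relative to the norm of the data, rather than to the optimal error. Vandaele [17] recently proved that finding an optimal nonnegative factorization of rank two is strongly NP-hard, and he also reports a concurrent NP-hardness proof by Colbrook. These results do not determine the ratio attainable for (1).

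In this paper we establish the following ratios, with no assumption on the spectrum or the entries of the rational matrix $P$. In the first four rows, $r$, $k$ and $\varepsilon>0$ are fixed.

| $\Omega$ | output rank | polynomial time | NP-hard |
|---|---|---|---|
| $\mathcal T$ | $r$ | $O(n^{3/4})$ | $n^{3/4-\varepsilon}$, if $r\ge12$ |
| $\mathcal D$ | $r$ | $O(n^{1/2})$ | $n^{1/2-\varepsilon}$, if $r\ge12$ |
| $\mathcal T$ | $r+k,\ k\ge1$ | $O(n^{1/2})$ | $n^{1/2-\varepsilon}$, if $r\ge40k+12$ |
| $\mathcal D$ | $r+k,\ k\ge1$ | $O(n^{1/2})$ | $n^{1/2-\varepsilon}$, if $r\ge40k+12$ |
| $\mathcal T$ | $O(r^5\varepsilon^{-4}\log^3n)$ | $1+\varepsilon$ | |
| $\mathcal D$ | $O(r^8\varepsilon^{-4}\log^6n)$ | $1+\varepsilon$ | |

Thus, unless $\mathrm P=\mathrm{NP}$, insisting on the prescribed rank costs a power of $n$, and we identify that power. The loss disappears if the rank may grow polylogarithmically. For this we use a constrained form of (2), with the nuclear norm centred at the truncated singular value decomposition (SVD) of $P$. The main difficulty in rounding its solution lies in the equality constraints, since renormalizing a row can magnify its error by a factor of order $\sqrt n$. We avoid this by removing the excess mass through a low rank entrywise multiplier.

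Section 2 collects the tools we need. Section 3 gives the algorithms with output rank $r$ and $r+1$, and section 4 proves the matching lower bounds. Section 5 presents the rounding procedure, and section 6 concludes.

## 2 Preliminaries

We denote the rows and columns of $A$ by $A_i$ and $A^j$, its SVD truncated to rank $k$ by $[A]_k$, and the Hadamard product by $\circ$. Inequalities, absolute values and the addition of a scalar to a matrix are entrywise.

Put $\Pi=I-ee^T/n$. If $Xe=e$, then $e$ lies in the range of $X$, so $\operatorname{rank}\Pi X=\operatorname{rank}X-1$. We shall also use that a square matrix $A$ with spectral radius $\varrho(A)$ satisfies

$$|\operatorname{Tr}A|\le\varrho(A)\operatorname{rank}A.\tag{3}$$

**Lemma 2.1.** *(a) If $\|Z\|_*\le\tau$, then $Z_{ij}=\langle a_i,b_j\rangle$ for vectors with $\sum_i\|a_i\|^2\le\tau$ and $\sum_j\|b_j\|^2\le\tau$. In particular, $|Z|\le\tau xy^T$ for some $x,y\ge0$ of norm at most one.*

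*(b) If $\operatorname{rank}X\le k$, then $\|X-[A]_k\|_*\le3\sqrt k\,\|X-A\|$.*

*Proof.* For (a), take the rows of $U\Sigma^{1/2}$ and $V\Sigma^{1/2}$, where $Z=U\Sigma V^T$ is an SVD. For (b), the Eckart–Young theorem gives $\|X-[A]_k\|\le2\|X-A\|$, and $X-[A]_k$ has rank at most $2k$. □

The next statement is the Johnson–Lindenstrauss lemma for inner products, in its deterministic form [6]. Its use for entrywise low rank approximation is standard; see [1, 16].

**Lemma 2.2.** *Given at most $2n$ vectors $a_i,b_j$ of norm at most one and $\theta\in(0,1)$, one can compute in polynomial time a matrix $\widetilde Z$ of rank $O(\theta^{-2}\log n)$ with $|\widetilde Z_{ij}-\langle a_i,b_j\rangle|\le\theta/2$ for all $i,j$.*

We also need a scaling result for positive matrices, in the spirit of Forster's theorem [8].

**Lemma 2.3.** *Let $H\in\Re^{m\times q}$ be entrywise positive, with rank at most $d$. Then there is a vector $c>0$, computable by linear programming, such that*

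$$H_{ij}c_j\le\frac dq\,(Hc)_i\qquad\text{for all }i,j.$$

*Proof.* The functions $\varphi_j(c)=\min_i(Hc)_i/H_{ij}$ are positive and continuous on the unit simplex. Brouwer's theorem gives $c>0$ and $\lambda>0$ with $\varphi(c)=\lambda c$. Let $i(j)$ attain the $j$th minimum, and put $A_{jl}=H_{i(j)l}/H_{i(j)j}$. Then $A$ is positive, has trace $q$ and rank at most $d$, and satisfies $Ac=\lambda c$. By Perron's theorem $\lambda=\varrho(A)$, so (3) gives $\lambda\ge q/d$. This proves the inequalities, which are linear and homogeneous in $c$. □

**Remark 2.1.** The input $P$ is rational. If it is infeasible for (1), then it violates a linear constraint or has a nonzero minor of order $r+1$. In either case $\delta_r(P,\Omega)\ge2^{-\operatorname{poly}(\text{input size})}$. By trying powers of two and keeping the best feasible output, we may therefore assume that some $\delta\in[\delta_r,2\delta_r]$ is known.

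We describe SVDs, square roots and convex programs as if they were computed exactly. By the lower bound above, polynomially many digits suffice, and these are available in polynomial time [10]. An approximate solution is placed exactly in $\Omega$ by projecting onto its affine hull and mixing in a small multiple of $ee^T/n$. Low rank matrices are stored through rational factors, multiplied by $\Pi$ where orthogonality to $e$ is required. Majorants such as $x$ and $y$ are rounded upwards. The rank and feasibility of our outputs then follow from rational identities and from inequalities that hold exactly or with slack.

## 3 Approximation algorithms with a prescribed rank

In this section $X^*$ denotes an optimal solution of (1), and $\delta$ is as in Remark 2.1.

### 3.1 Transition matrices

There are two ways of making a low rank matrix stochastic. The cheaper one spends an additional unit of rank.

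**Lemma 3.1.** *Let $X\in\mathcal T$ and $Y\in\Re^{n\times n}$. One can compute $X',X''\in\mathcal T$ such that*

*(a) $\operatorname{rank}X'\le\operatorname{rank}Y+1$ and $\|X'-X\|\le4\sqrt n\,\|X-Y\|_*$;*

*(b) $\operatorname{rank}X''\le\operatorname{rank}\Pi Y+1$ and $\|X''-X\|\le4n\|X-Y\|$.*

*Proof.* Suppose $W=X+E$ with $E\ge0$, and put $\mu_i=E_ie\le\sqrt n\|E_i\|$. Then

$$\Big\|\frac{W_i}{1+\mu_i}-X_i\Big\|=\frac{\|E_i-\mu_iX_i\|}{1+\mu_i}\le2\mu_i.$$

Normalizing the rows of $W$ thus gives a transition matrix of the same rank, within $2\sqrt n\|E\|$ of $X$.

Let $Z=X-Y$. For (a), take $W=Y+\|Z\|_*xy^T$ with $x,y$ from Lemma 2.1, so that $\|E\|\le2\|Z\|_*$. For (b), take $W=Y+ew^T$ with $w_j=\max_i|Z_{ij}|$. Then $\Pi W=\Pi Y$ and $\|E\|\le2\sqrt n\|Z\|$. □

**Theorem 3.1.** *For $\Omega=\mathcal T$, there are deterministic polynomial time algorithms with ratio $O(n^{3/4}+\sqrt{rn})$ and output rank $r$, and with ratio $O(\sqrt{rn})$ and output rank $r+1$.*

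*Proof.* For output rank $r+1$, find $X\in\mathcal T$ with $\|X-P\|\le\delta$ and $\|X-[P]_r\|_*\le3\sqrt r\delta$. This convex system is satisfied by $X^*$, by Lemma 2.1(b). Then apply Lemma 3.1(a) with $Y=[P]_r$.

For output rank $r$, let $\sigma$ be the $(r-1)$th singular value of $\Pi P$.

*Case 1: $\sigma\le2n^{1/4}\delta$.* We discard this singular value to free one unit of rank. Find $X\in\mathcal T$ with

$$\|X-P\|\le\delta,\qquad\|\Pi X-[\Pi P]_{r-2}\|_*\le\sigma+3\sqrt r\delta.$$

Since $\operatorname{rank}\Pi X^*\le r-1$, Lemma 2.1(b) shows that $X^*$ qualifies. The matrix $Y=(I-\Pi)X+[\Pi P]_{r-2}$ has rank at most $r-1$. Lemma 3.1(a) gives a feasible point of (1) with error at most $(1+8n^{3/4}+12\sqrt{rn})\delta$.

*Case 2: $\sigma>2n^{1/4}\delta$.* In the singular vector bases of $\Pi P$, write

$$\Pi X=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad A\in\Re^{(r-1)\times(r-1)}.$$

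If $\|X-P\|\le\delta$, then $\|A^{-1}\|_2\le2/\sigma$ and $\|B\|^2+\|C\|^2\le\delta^2$. Hence $\|CA^{-1}B\|\le\delta^2/\sigma$. For $X^*$ the rank constraint forces $D=CA^{-1}B$. We can therefore solve the convex system

$$X\in\mathcal T,\qquad\|X-P\|\le\delta,\qquad\|D\|\le\delta^2/\sigma.$$

Replace $D$ by $CA^{-1}B$ in $\Pi X$ to obtain a matrix $Y_0$ of rank $r-1$, and put $Y=(I-\Pi)X+Y_0$. Then $\operatorname{rank}\Pi Y\le r-1$ and $\|X-Y\|\le2\delta^2/\sigma$. Lemma 3.1(b) gives a feasible point with error at most $(1+4n^{3/4})\delta$. □

### 3.2 Doubly stochastic matrices

When both marginals are prescribed, we remove negative entries by multiplying on both sides by stochastic matrices. This does not increase the rank.

**Proposition 3.1.** *Suppose that $\operatorname{rank}Y\le r$, $Ye=Y^Te=e$ and $W:=Y+\tau xy^T\ge0$, where $\tau\ge0$ and $x,y\ge0$ have norm at most one. Then one can compute $X\in\mathcal D$ with $\operatorname{rank}X\le r$ and $\|X-Y\|=O(r\sqrt n\,\tau)$.*

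*Proof.* Put $d=r+1$ and $\omega=12\sqrt{dn}\,\tau$. The row and column sums of $|Y|$ are at most $1+2\sqrt n\tau$. Hence $\|Y\|_2\le1+\omega$ and $\|Y\|\le\sqrt r(1+\omega)$. If $\omega>1/2$, then $X=ee^T/n$ suffices, because $Y-X=\Pi Y$.

Assume $\omega\le1/2$. The row and column sums of $W$ then lie in $[1,2]$. The numbers $\rho_i=\|W_i\|$ and $\kappa_j=\|W^j\|$ are at least $n^{-1/2}$, and we have $\|Y_i\|\le2\rho_i$ and $\|Y^j\|\le2\kappa_j$.

*Step 1: the multipliers.* Let $v_l=\max_iW_{il}/\rho_i$ and $\pi_l=\max_iW_{il}$. Then

$$\sum_lv_l^2\le d,\qquad\sum_l\pi_l\le2d.$$

The first bound holds because $v_l$ is at most the norm of the projection of the coordinate vector $e_l$ onto the row space of $W$. For the second, choose a basis among the rows of $W$ with maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$, so $\pi$ is dominated by their sum.

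Define the probability vector $g^j$ by adding a multiple of $e/n$ to the vector with entries $\min\{\kappa_jv_l,\pi_l\}/(4d)$. The multiple lies in $[1/2,1]$. Consequently

$$\|g^j\|\le2\kappa_j,\qquad Wg^j\ge\frac1{2n},\qquad(Wg^j)_i\ge\frac{\kappa_j\rho_i}{4d}\quad\text{if }\rho_i\ge\kappa_j.\tag{4}$$

The last bound uses $\min\{\kappa_jv_l,\pi_l\}\ge\kappa_jW_{il}/\rho_i$. Define $f^i$ in the same way from $W^T$.

Put $a_i=\omega x_i^2/\rho_i$ and $b_j=\omega y_j^2/\kappa_j$. If $a_i>1/2$, call row $i$ exceptional and reset $a_i=1$ and $f^i=e/n$. Treat the columns likewise. In all cases

$$\sum_ia_i\rho_i\le2\omega,\qquad\sum_jb_j\kappa_j\le2\omega.\tag{5}$$

Let $u_i=a_i(f^i-e_i)$ and $t_j=b_j(g^j-e_j)$. Let $L$ have rows $(e_i+u_i)^T$ and let $R$ have columns $e_j+t_j$. Then $L,R^T\in\mathcal T$. Set $M=LYR$.

*Step 2: $M\ge0$.* Exceptional rows and columns of $M$ have all entries equal to $1/n$. Consider any other entry $(i,j)$, and assume by symmetry that $\rho_i\ge\kappa_j$. By (4), its analogue for $f^i$, and the inequality of arithmetic and geometric means,

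$$(LWR)_{ij}\ge\frac{b_j}2(Wg^j)_i+\frac{a_i}2(W^Tf^i)_j\ge\frac{\omega\rho_iy_j^2}{8d}+\frac{\omega x_i^2}{4n\rho_i}\ge\frac{12}{\sqrt8}\,\tau x_iy_j.$$

Moreover $(Lx)_i\le x_i+2a_i\rho_i\le2x_i$, and similarly $(R^Ty)_j\le2y_j$. Since $12/\sqrt8>4$, we obtain

$$M_{ij}=(LWR)_{ij}-\tau(Lx)_i(R^Ty)_j\ge0.$$

*Step 3: restoring the marginals.* We have $\|Yt_j\|\le6b_j\kappa_j$ and $\|Y^Tu_i\|\le6a_i\rho_i$. Since $\|u_i\|\le2a_i$ and $\|t_j\|\le2b_j$, it follows that

$$|u_i^TYt_j|^2\le144\,a_i^2b_j^2\min\{\rho_i,\kappa_j\}^2\le144(a_i\rho_i)(b_j\kappa_j).$$

Expand $M-Y=(L-I)Y+Y(R-I)+(L-I)Y(R-I)$. By (5), $\|M-Y\|\le48\omega$.

The entries of $Me-e=L\sum_jYt_j$ have magnitude at most $12\omega$, and the same holds for $M^Te-e$. Hence $\Pi M\Pi$ differs entrywise from $M-ee^T/n$ by at most $36\omega/n$. Therefore

$$X:=\frac{ee^T}n+\frac{\Pi M\Pi}{1+36\omega}\in\mathcal D.$$

As $M-ee^T/n=L(\Pi Y)R$ has rank at most $r-1$, we get $\operatorname{rank}X\le r$. Finally, $\|X-Y\|\le\|M-Y\|+36\omega\|Y\|=O(\sqrt r\,\omega)$. □

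**Theorem 3.2.** *For $\Omega=\mathcal D$, there is a deterministic polynomial time algorithm with ratio $O(r^{3/2}\sqrt n)$ and output rank $r$.*

*Proof.* Let $Y=ee^T/n+[\Pi P\Pi]_{r-1}$ and $\tau=3\sqrt r\delta$. Lemma 2.1(b) gives $\|X^*-Y\|_*\le\tau$, so $\|Y-P\|\le\tau+\delta$. Find any $X\in\mathcal D$ with $\|X-Y\|_*\le\tau$. Lemma 2.1(a) supplies $x,y$ with $Y+\tau xy^T\ge X\ge0$, and Proposition 3.1 applies. □

## 4 Optimality of the exponents

In this section we prove the following theorem.

**Theorem 4.1.** *Fix $\varepsilon>0$. The following promise problems are NP-hard for rational inputs $P$ and $\alpha>0$.*

*(a) For fixed $r\ge12$ and $P\in\mathcal T$, distinguish $\delta_r(P,\mathcal T)\le\alpha$ from $\delta_r(P,\mathcal T)>n^{3/4-\varepsilon}\alpha$.*

*(b) For fixed $k\ge0$, fixed $r\ge40k+12$ and $P\in\mathcal D$, distinguish $\delta_r(P,\mathcal D)\le\alpha$ from $\delta_{r+k}(P,\mathcal T)>n^{1/2-\varepsilon}\alpha$.*

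Since $\mathcal D\subset\mathcal T$, part (b) applies to both structures.

We reduce from the following problem. A graph on $\{1,\dots,\nu\}$ is given, and some vertices $u$ have prescribed colours $c_u\in\{\pm1\}^2$. Call the instance *colourable* if these colours extend to all vertices so that no two adjacent vertices receive opposite vectors. This problem contains retraction to the reflexive four-cycle, which Feder and Hell [7] proved NP-complete.

Encoding colourings by rank constraints goes back at least to Peeters [13]. The use of dominant pivots to expose an entrywise constraint on a Schur complement also appears in [17]. Here the scales must in addition be arranged to match the ratios of section 3. Implied constants in this section may depend on $r$ and $k$.

### 4.1 A rank constrained system of inequalities

Call the four vectors $(\pm1,0),(0,\pm1)$ *anchors*. We define a matrix $\widetilde L$ whose rows are indexed by the anchors $a$ and the vertices $w$. Its columns are indexed by the anchors $b$, by $T$ *tests*, and by one balancing index. There is a test $(u,v)$ for each edge, oriented arbitrarily, and a test $(u,u)$ for each vertex. With $\Lambda=2\nu+2$, the entries are:

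| column | anchor row $a$ | vertex row $w$ |
|---|---|---|
| anchor $b$ | $\langle a,b\rangle$ | $-1$ |
| test $(u,v)$, $u\ne v$ | $-1$ | $2\frac{w-v}{u-v}-\Lambda(w-u)^2(w-v)^2$ |
| test $(u,u)$ | $\langle a,c_u\rangle$ if $c_u$ is prescribed, otherwise $-1$ | $2-\Lambda(w-u)^2$ |
| balancing | $-2T$ | $-2T$ |

Each column is affine in $a$ and is a polynomial of degree at most four in $w$. Thus $\operatorname{rank}\widetilde L\le8$. In a test column the vertex entries equal $2$ at $w=u$, equal $0$ at $w=v\ne u$, and are at most $-2$ elsewhere.

Let $\widetilde Z_0$ agree with $\widetilde L$ on the $4\times4$ anchor block and on the balancing column. Let it equal $2$ in the test columns and $0$ elsewhere. Let $N\ge\nu$ be a sufficiently large integer, polynomial in $\nu$, that bounds the dimensions and the absolute row sums of $\widetilde L$.

For an integer $s\ge N^2$, multiply the anchor columns by $s$ and divide the vertex rows by $s$. This scaling turns $\widetilde L$ and $\widetilde Z_0$ into matrices $L(s)$ and $Z_0(s)$ with $Z_0(s)\ge L(s)$ and $Z_0(s)e=0$.

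**Lemma 4.1.** *(a) If the instance is colourable, there is $Z\ge L(s)$ with $Ze=0$, $\operatorname{rank}Z\le2$ and $\|Z-Z_0(s)\|=O(N^2)$.*

*(b) If some $Z$ of rank at most two satisfies $Z\ge L(s)-1/(Ns)$ and $Ze\le s/N$, then the instance is colourable.*

*Proof.* (a) Let $c(\cdot)$ be a colouring. Assign to each anchor its own vector, to row $w$ the vector $c(w)$, and to test $(u,v)$ the vector $c(u)$. Assign to the balancing column the negative of the sum of the test vectors. The matrix of inner products dominates $\widetilde L$, and its scaled version $Z$ has zero row sums. It agrees with $Z_0(s)$ on the anchor block, which is the only block enlarged by the scaling.

(b) Undoing the scaling gives $\widetilde Z\ge\widetilde L-1/N$. In an anchor row, the entries outside the anchor block sum to at least $-N-1$. So the anchor block of $\widetilde Z$ has row sums at most $1/N+(N+1)/s=O(1/N)$. The matrix $(\langle a,b\rangle)$ has zero row sums, so this block equals $(\langle a,b\rangle)+O(1/N)$.

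We may therefore write $\widetilde Z_{ij}=\langle p_i,q_j\rangle$ in $\Re^2$, normalized by $q_b=b$ for $b=(1,0),(0,1)$. Then $p_a=a+O(1/N)$ and $q_b=b+O(1/N)$ for all anchors.

The inequalities involving the anchors now show that all vertex vectors $p_w$ and all test vectors $q_{uv}$ have maximum norm at most $1+O(1/N)$. Since $\langle p_u,q_{uv}\rangle\ge2-1/N$, both $p_u$ and $q_{uv}$ lie within $O(1/N)$ of $c(u):=\operatorname{sign}p_u\in\{\pm1\}^2$.

For an edge, $\langle p_v,q_{uv}\rangle\ge-1/N$ excludes $c(v)=-c(u)$. For a prescribed colour, the inequalities $\langle p_a,q_{uu}\rangle\ge\langle a,c_u\rangle-1/N$ force $c(u)=c_u$. □

Direct sums create a gap in the rank. This requires proof, because a row may move mass from one block into another.

**Lemma 4.2.** *Let $q=4k+1$ and $s=N^2$, and let $L_q$ be block diagonal with $q$ copies of $L(s)$. If the instance is not colourable, then every $Z$ with $Z\ge L_q-N^{-5}$ and $Ze\le N^{-5}$ has rank greater than $2q+k$.*

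*Proof.* Let $Z^\circ$ retain only the $q$ anchor blocks of $L_q$. The matrix $Z-L_q$ has entries at least $-N^{-5}$ and row sums at most $N+1$. Hence every row of $Z-Z^\circ$ has $\ell_1$ norm $O(N)$. Call the anchors $(1,0),(0,1)$ of each block *pivots*. The $2q\times2q$ pivot submatrix of $Z$ is $A=s(I+O(1/N))$.

Fix a block. For each of its rows $i$, let $\sigma_i$ be the sum of $Z_i$ over the columns of that block. Put

$$\theta=\frac1{2N^3},\qquad\mu=\max\{\theta,\ \max_i(-\sigma_i)\}.$$

Entries outside the diagonal blocks are at least $-N^{-5}$. Therefore $\sigma_i\le O(N^{-4})=O(\mu/N)$, and the part of $Z_i$ outside the block has $\ell_1$ norm at most $(1+O(1/N))\mu$.

From each $Z_i$, subtract the combination of the block's two pivot rows that cancels its entries in the block's pivot columns. Call the result $\widehat Z_i$. For a pivot $a$ we have $\widehat Z_a=0$. Up to $O(1/N)$ multiples of the two pivot rows,

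$$\widehat Z_{-a}=Z_{-a}+Z_a,\qquad\widehat Z_w=Z_w.\tag{6}$$

So the part of $\widehat Z_i$ outside the block has $\ell_1$ norm at most $(2+O(1/N))\mu$.

We claim that there are a row $z=\widehat Z_i$ and a $0/1$ vector $t$ supported on the block such that

$$Z^\circ t=0,\qquad|zt|\ge(1-O(1/N))\mu.$$

If $\mu>\theta$, let $t$ select the whole block, and take the row in (6) that involves some $Z_i$ with $\sigma_i=-\mu$. Now suppose $\mu=\theta$. The diagonal block of $Z-\widehat Z$ has rank two. If all entries of $\widehat Z$ in the block had magnitude at most $\theta$, Lemma 4.1(b) would give a colouring. So some entry has magnitude greater than $\theta$. Let $t$ select its column, together with the opposite pivot column if that column is an anchor. This proves the claim.

Denote the objects found in block $l$ by $z^l,t^l,\mu_l$. Let $\mathcal P$ be the set of pivots, and define

$$S_{ll'}=z^lt^{l'}-z^l_{\mathcal P}A^{-1}(Zt^{l'})_{\mathcal P}.$$

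This is the Schur complement of $A$ in a matrix obtained from $Z$ by combining rows and columns. Thus $\operatorname{rank}S\le\operatorname{rank}Z-2q$.

We have $z^l_{\mathcal P}=O(\mu_l)$ and $Zt^{l'}=O(N)$, so the subtracted term is $O(\mu_l/N)$. It follows that $S_{ll}\ne0$ and $\sum_{l'\ne l}|S_{ll'}|\le3|S_{ll}|$. Dividing each row of $S$ by its diagonal entry gives a matrix with trace $q$ and spectral radius at most $4$. By (3), $\operatorname{rank}S\ge q/4>k$. □

### 4.2 Embedding into stochastic matrices

*Proof of Theorem 4.1.* Let $K$ be a large integer constant, depending on $\varepsilon$. The parameters for the two parts are as follows.

- In case (a), take $s=N^K$, $m=s^4$, $L=L(s)$, $Z_0=Z_0(s)$ and $p=r-4$.
- In case (b), take $m=N^K$, $L=L_q$ and $p=r-2-2q$. Let $Z_0$ be the direct sum of $q$ copies of $Z_0(N^2)$.

In both cases $\operatorname{rank}L\le p$. Let $L$ have size $n_1\times n_2$, and compute a rational factorization $-L=FG^T$ in which $F$ and $G$ have $p$ columns.

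*Step 1: the base matrix.* The $n$ columns consist of $h=n_1+2p+3$ *heavy* columns and a set $J=J_0\cup J_1\cup\dots\cup J_{n_2}$ of *light* columns, where $|J_j|=m$ for $j\ge1$. Among the heavy columns we reserve $2p$ pivot columns, one balancing column and two further columns $j_0,j_1$.

Among the $n$ rows, a set $\mathcal I$ consists of $n_1$ *core* rows, indexed as in $L$, and a set $\mathcal I_0$ of *reference* rows. Outside $\mathcal I$ we reserve $2p$ pivot rows, one balancing row and one further row $i_1$.

Let $b$ be the uniform distribution on the heavy columns. The base matrix $B$ has rows $b^T$ on $\mathcal I$ and rows $b'^T$ elsewhere. Here $b'$ is a positive probability vector with a constant value $\beta$ on $J$. With $\gamma>0$ a small rational square, we complete the definition as follows.

- In case (a), $|\mathcal I_0|=m$, $J_0=\emptyset$ and $\beta=\sqrt\gamma$. The heavy entries of $b'$ are equal, except that the entry at $j_1$ is twice as large.
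- In case (b), $|\mathcal I_0|=1$, $|J_0|=mN^8$ and $b'=(e-|\mathcal I|b)/(n-|\mathcal I|)$. Then $B\in\mathcal D$.

In both cases $m\le n\le mN^{O(1)}$, and the heavy entries of $B$ are at least $n^{-2}$.

*Step 2: the instance.* Define $U,V\in\Re^{n\times p}$ as follows. On the $2p$ pivot indices, their rows are the vectors $\pm e_l^T$. The matrix $U$ has row $\gamma F_i$ at core row $i$. The matrix $V$ has row $\gamma G_j$ at every index in $J_j$, for $j\ge1$. Their rows at the balancing indices are chosen so that $U^Te=V^Te=0$, and all other rows vanish.

For $Z\in\Re^{n_1\times n_2}$ with $Ze=0$, let $Z^\sharp\in\Re^{n\times n}$ equal $Z_{ij}$ on $\{i\}\times J_j$. Its balancing row is the negative of the sum of its core rows, and its other entries vanish. Put $\eta=1/(2n^2)$ and

$$X(Z)=B+\eta\,(UV^T+\gamma^2Z^\sharp),\qquad P=X(Z_0).$$

The matrix $X(Z)$ has the same marginals as $B$, and its rank is at most $2+p+\operatorname{rank}Z$. For a core row $i$ it equals $\eta\gamma^2(Z-L)_{ij}$ on $\{i\}\times J_j$, and it vanishes on the rest of $\mathcal I\times J$. Its remaining entries are positive for small $\gamma$, since on the light columns they equal $\beta+O(\gamma)$. Hence $P\in\mathcal T$ in case (a), and $P\in\mathcal D$ in case (b).

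Here and in Step 3, the constants in $O(\gamma)$ and $O(\sqrt\gamma)$ are polynomially bounded in $n$ and the entries of $F,G$. A sufficiently small $\gamma$ of polynomial bit length can therefore be fixed in advance.

If the instance is colourable, Lemma 4.1(a), applied to each block in case (b), gives a feasible $X(Z)$ of rank at most $r$ with

$$\|X(Z)-P\|\le\alpha:=\eta\gamma^2\lceil\sqrt m\,\rceil N^3.\tag{7}$$

*Step 3: extracting a low rank matrix.* Let $X=P+\eta\gamma^2E\in\mathcal T$ with $\|E\|\le n^2$, and put $\Delta=\sqrt h\|E\|$. Choose a reference row $i_0$ with $\|E_{i_0}\|\le\|E\|/\sqrt{|\mathcal I_0|}$. Let $f_j$ be the uniform probability vector on $J_j$.

In case (a), put $t_1=e_{j_1}-e_{j_0}$ and $t=(\beta/b'_{j_0})t_1$. In case (b), put $t_1=t=f_0$. In both cases $Bt=Bf_j$ for all $j\ge1$.

We compress $X$ by the following row and column vectors, where $l^+$ is the pivot index carrying $+e_l^T$:

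$$\text{rows: }\ e_{i_0},\,e_{i_1};\quad e_{l^+}-e_{i_1};\quad e_i-e_{i_0}\ \ (i\text{ core}),$$

$$\text{columns: }\ e_{j_0},\,t_1;\quad e_{l^+}-e_{j_0};\quad f_j-t\ \ (j\ge1).$$

The compression of $P$ is

$$\begin{bmatrix}B_2&0&0\\0&\eta I_p&\eta\gamma G^T\\0&\eta\gamma F&\eta\gamma^2(FG^T+Z_0)\end{bmatrix},$$

where $B_2$ is a triangular $2\times2$ matrix with diagonal entries at least $n^{-2}$. The compression of $X$ differs from it by $O(\gamma^2)$. Take the Schur complement of its leading block of order $p+2$, and divide by $\eta\gamma^2$. We obtain a matrix $Z$ with $\operatorname{rank}Z\le\operatorname{rank}X-p-2$ and

$$Z_{ij}=Z'_{ij}-w_j-(Et)_i+(Et)_{i_0}+O(\gamma),\tag{8}$$

where $Z'_{ij}=(Z_0)_{ij}+(Ef_j)_i$ and $w_j=(Ef_j)_{i_0}$.

Nonnegativity of $X$ gives $Z'\ge L$. It also gives $E\ge0$ on $\mathcal I_0\times J$ and on $\mathcal I\times J_0$. Since $Ee=0$, the light entries of any row $E_i$ sum to at most $\sqrt h\|E_i\|$. Consequently

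$$Z'e\le\frac\Delta m,\qquad0\le w_j\le\frac{\Delta}{m\sqrt{|\mathcal I_0|}}.\tag{9}$$

In case (a), $Et=O(\sqrt\gamma)$. In case (b), the same row sum bound and $Z'e\ge Le\ge-N$ yield

$$0\le(Et)_i\le\frac{\Delta+mN}{|J_0|}\qquad(i\in\mathcal I).\tag{10}$$

We fix $\gamma$ so that all the terms $O(\gamma)$ and $O(\sqrt\gamma)$ in this step have magnitude at most $1/n$.

*Step 4: the gap.* Suppose that the instance is not colourable.

In case (a), assume $\operatorname{rank}X\le r$ and $\Delta\le s^5/N^2$. Then $\operatorname{rank}Z\le2$, and (8) and (9) give

$$Z\ge L-\frac1{N^2s}-O(1/n),\qquad Ze\le\frac s{N^2}+O(N/n).$$

This contradicts Lemma 4.1(b). Comparing with (7), we get

$$\delta_r(P,\mathcal T)/\alpha\ge s^3/N^{O(1)}=m^{3/4}/N^{O(1)}.$$

In case (b), assume $\operatorname{rank}X\le r+k$ and $\Delta\le m/N^7$. Then $\operatorname{rank}Z\le2q+k$, while (8)–(10) give $Z\ge L-O(N^{-7})$ and $Ze\le O(N^{-6})$. This contradicts Lemma 4.2. Hence

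$$\delta_{r+k}(P,\mathcal T)/\alpha\ge m^{1/2}/N^{O(1)}.$$

The exponents hidden in $N^{O(1)}$ do not depend on $K$. Since $n\le mN^{O(1)}$ and $m\ge N^K$, a sufficiently large $K$ gives the stated gaps. □

## 5 Rounding a nuclear norm problem

In this section we show that a nonnegative matrix which is close to a low rank matrix in the nuclear norm can be rounded to low rank, keeping its marginals exactly. The Frobenius error is an arbitrarily small fraction of that nuclear distance.

We first construct a low rank multiplier that tells us where mass can be removed at bounded cost per entry.

**Lemma 5.1.** *Let $H\in\Re^{m\times q}$ be entrywise positive, with rank at most $d$. One can compute $G\in[0,1]^{m\times q}$ of rank $O(d\log2q)$ and column sets $T_1,\dots,T_m$ such that*

$$H\circ G\le8d,\qquad G_{ij}=1\ \ (j\notin T_i),\qquad\sum_{j\in T_i}H_{ij}G_{ij}\ge4|T_i|.$$

*Proof.* Initially all rows are active and $T$ is the set of all columns. In each round, apply Lemma 2.3 to the columns in $T$, and put $\alpha_i=(d/|T|)\sum_{j\in T}H_{ij}c_j$. For each $i$, the numbers $H_{ij}c_j/\alpha_i$ with $j\in T$ are at most one and sum to $|T|/d$. Order $T$ by decreasing $c_j$. Let $\ell=\lfloor|T|/(2d)\rfloor$, and let $c_*$ be the $(\ell+1)$th value.

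Every active row with $\alpha_i>8dc_*$ is now completed and becomes inactive. For such a row, put $T_i=T$ and

$$G_{ij}=\begin{cases}1&j\notin T,\\0&j\text{ among the first }\ell\text{ columns of }T,\\8dc_j/\alpha_i&\text{otherwise.}\end{cases}$$

These entries lie in $[0,1]$. On $T$ we have $H_{ij}G_{ij}\le8d$, and

$$\sum_{j\in T}H_{ij}G_{ij}\ge8d\,(|T|/d-\ell)\ge4|T|.$$

A row that remains active satisfies $H_{ij}\le\alpha_i/c_j\le8d$ on the first $\ell+1$ columns. Delete these columns from $T$ and repeat. Thus every active row is bounded by $8d$ outside $T$. When $T$ is empty, put $G_i=e^T$ and $T_i=\emptyset$ for the remaining rows.

Each round multiplies $|T|$ by at most $1-1/(2d)$, so there are $O(d\log2q)$ rounds. The rows completed in one round span a space of dimension at most two. □

**Lemma 5.2.** *Let $X=Y+Z\ge0$ have size $m\times q$, with $m,q\le n$. Suppose that $\operatorname{rank}Y\le r$ and $Z_{ij}=\langle a_i,b_j\rangle$ for given vectors of norm at most one. Let $\theta\in(0,1/2]$ and $R=r+\theta^{-2}\log n$. One can compute:*

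*(a) $X'\ge0$ of rank $O(Rr\log n)$, with the row sums of $X$, such that $\|X'_i-X_i\|^2=O(r\theta q)$ for every $i$;*

*(b) $X'\ge0$ of rank $O(Rr^2\log^2n\log\theta^{-1})$, with the row and column sums of $X$, such that $\|X'-X\|^2=O(r^2\theta mq)$.*

*Proof.* Put $d=r+1$, $H=Y+2$ and $W=Y+\widetilde Z+\theta/2$, with $\widetilde Z$ from Lemma 2.2. Then $\operatorname{rank}H\le d$, $\operatorname{rank}W=O(R)$ and

$$X\le W\le X+\theta\le H\le X+3.$$

(a) Take $G$ from Lemma 5.1. Then $W\circ G\le8d$. Since $W\ge H-3$, we also have $\sum_{j\in T_i}W_{ij}G_{ij}\ge|T_i|$. Therefore

$$\sum_jW_{ij}G_{ij}\ge\sum_{j\notin T_i}W_{ij}+|T_i|\ge\sum_j(W-X)_{ij}.\tag{11}$$

Choose $\lambda_i\in[0,1]$ so that, with $S_{ij}=\lambda_iG_{ij}$, the matrices $W\circ S$ and $W-X$ have equal row sums. Put $X'=W\circ(1-S)$. This matrix is nonnegative and has the required row sums. Each row of $X'-X$ has maximum norm at most $8d$ and $\ell_1$ norm at most $2\theta q$, which gives the error bound. The rank bound follows because rank is submultiplicative under Hadamard products.

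(b) Partition the rows into classes $\lambda/2<\lambda_i\le\lambda$ for $\lambda=1,\frac12,\frac14,\dots$. At the first value $\lambda\le\theta$, put all remaining rows into one last class. There are $O(\log\theta^{-1})$ classes, and we preserve the marginals of each class separately.

Restrict all matrices to one class, with $m'$ rows. The construction in (a), applied to the transposes, gives a matrix $S'$ of rank $O(d\log n)$ with entries in $[0,1]$. It satisfies $W\circ S'\le8d$, and $W\circ(1-S')$ has the column sums of $X$. Put

$$X''=W\circ(1-S)\circ(1-S').$$

Since $0\le W-X''\le W\circ S+W\circ S'$, the entries of $|X''-X|$ are at most $16d$ and sum to at most $3\theta m'q$. Hence $\|X''-X\|^2=O(d\theta m'q)$.

The row and column deficits of $X''$ relative to $X$ are

$$u_i=\sum_jW_{ij}(1-S_{ij})S'_{ij}\ge0,\qquad v_j=\sum_iW_{ij}S_{ij}(1-S'_{ij})\ge0.$$

They have a common total $\mu$. As in the rounding procedure of [2], we add $uv^T/\mu$, or zero if $\mu=0$, to restore both marginals. The squared norm of this term is at most $\|u\|_\infty\|v\|_\infty$.

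It remains to bound this product. Clearly $v_j\le8d\lambda m'$. Outside the last class, (11) and the choice of $\lambda_i$ give

$$u_i\le\sum_j\min\{W_{ij},8d\}\le8d\sum_jW_{ij}G_{ij}\le\frac{8d\theta q}{\lambda_i}\le\frac{16d\theta q}\lambda.$$

In the last class, $u_i\le8dq\le8d\theta q/\lambda$. Thus $\|u\|_\infty\|v\|_\infty\le128d^2\theta m'q$. Summing the squared errors and the ranks over the classes proves (b). □

**Proposition 5.1.** *Let $X,Y\in\Re^{n\times n}$ satisfy $X\ge0$, $\operatorname{rank}Y\le r$ and $\|X-Y\|_*\le\tau$. With $\theta$ and $R$ as in Lemma 5.2, one can compute:*

*(a) $X'\ge0$ of rank $O(Rr\log^2n)$, with the row sums of $X$, such that $\|X'-X\|^2=O(r\theta\tau^2)$;*

*(b) $X'\ge0$ of rank $O(Rr^2\log^4n\log\theta^{-1})$, with the row and column sums of $X$, such that $\|X'-X\|^2=O(r^2\theta\tau^2)$.*

*Proof.* We may assume $\tau>0$. Factor $X-Y$ as in Lemma 2.1(a). Let $x_i$ be the least number of the form $2^l\sqrt{\tau/n}$, with $l\ge0$ an integer, that is at least $\|a_i\|$. Define $y_j$ likewise from $b_j$. Each of $x$ and $y$ takes $O(\log n)$ values and has squared norm at most $5\tau$.

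Divide the $(i,j)$ entries of $X$ and $Y$ by $x_iy_j$. For (a), split the columns according to the value of $y_j$, and apply Lemma 5.2(a) to each block. For (b), also split the rows according to $x_i$, and apply Lemma 5.2(b). Scaling back preserves the required marginals in every block. The total squared error is $O(r\theta)\|x\|^2\|y\|^2$ in case (a) and $O(r^2\theta)\|x\|^2\|y\|^2$ in case (b). The rank is at most the sum of the ranks of the blocks. □

**Theorem 5.1.** *For all $r$ and all rational $\varepsilon\in(0,1)$, the ratio $1+\varepsilon$ is attainable for (1) in deterministic time polynomial in the input size and $1/\varepsilon$, with output rank*

$$O(r^5\varepsilon^{-4}\log^3n)\ \text{ for }\Omega=\mathcal T,\qquad O(r^8\varepsilon^{-4}\log^6n)\ \text{ for }\Omega=\mathcal D.$$

*Proof.* Solve the convex problem

$$\min\big\{t: X\in\Omega,\ \|X-P\|\le t,\ \|X-[P]_r\|_*\le3\sqrt r\,t\big\}.\tag{12}$$

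By Lemma 2.1(b), its value $t$ is at most $\delta_r(P,\Omega)$. If $r/\varepsilon>n$, its solution already meets the rank bound.

Otherwise apply Proposition 5.1 with $Y=[P]_r$ and $\tau=3\sqrt r\,t$. Take $\theta=c\varepsilon^2/r^2$ for $\mathcal T$ and $\theta=c\varepsilon^2/r^3$ for $\mathcal D$, where $c>0$ is a small absolute constant. Then $X'\in\Omega$ and $\|X'-X\|\le\varepsilon t$, so $\|X'-P\|\le(1+\varepsilon)\delta_r(P,\Omega)$. Substituting $\theta$ and using $\log\theta^{-1}=O(\log n)$ gives the rank bounds. □

## 6 Conclusion

We have answered the prescribed rank question of [11], in the sense of worst case polynomial time approximation, for transition matrices and doubly stochastic matrices of every fixed rank $r\ge12$. Unless $\mathrm P=\mathrm{NP}$, the optimal exponents of $n$ are $3/4$ and $1/2$, respectively. If the output rank may grow polylogarithmically, the nuclear norm problem (12) followed by rounding comes within any factor $1+\varepsilon$ of the best rank $r$ error.

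Our lower bounds do not cover the ranks $2\le r\le11$, which are also of interest in clustering applications such as [12]. The rank bounds in Theorem 5.1 are asymptotic, and we have not tested the rounding procedure numerically. We do not know whether an output rank independent of $n$ permits a ratio independent of $n$.

## References

[1] N. Alon, T. Lee, A. Shraibman and S. Vempala, *The approximate rank of a matrix and its algorithmic applications*, Proceedings of STOC, 2013.

[2] J. Altschuler, J. Weed and P. Rigollet, *Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration*, arXiv:1705.09634, 2017.

[3] S. Arora, R. Ge, R. Kannan and A. Moitra, *Computing a nonnegative matrix factorization – provably*, Proceedings of STOC, 2012.

[4] S. Bi and S. Pan, *Error bounds for rank constrained optimization problems and applications*, arXiv:1603.07070, 2016.

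[5] M. Chu, R. Funderlic and R. Plemmons, *Structured low rank approximation*, Linear Algebra and its Applications 366 (2003), 157–172.

[6] L. Engebretsen, P. Indyk and R. O'Donnell, *Derandomized dimensionality reduction with applications*, Proceedings of SODA, 2002.

[7] T. Feder and P. Hell, *List homomorphisms to reflexive graphs*, J. of Combinatorial Theory, Series B 72 (1998), 236–250.

[8] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. of Computer and System Sciences 65 (2002), 612–625.

[9] Y. Gao and D.F. Sun, *A majorized penalty approach for calibrating rank constrained correlation matrix problems*, technical report, 2010.

[10] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[11] K.F. Jiang, D.F. Sun and K.C. Toh, *A partial proximal point algorithm for nuclear norm regularized matrix least squares problems*, preprint, January 2012.

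[12] J.K. Lin, *Reduced rank approximations of transition matrices*, Proceedings of AISTATS, 2003.

[13] R. Peeters, *Orthogonal representations over finite fields and the chromatic number of graphs*, Combinatorica 16 (1996), 417–431.

[14] Y. Qian, S. Pan and Y. Liu, *Calmness of partial perturbation to composite rank constraint systems and its applications*, arXiv:2102.10373, 2021.

[15] G.-J. Song and M.K. Ng, *Nonnegative low rank matrix approximation for nonnegative matrices*, Applied Mathematics Letters 105 (2020), 106300.

[16] M. Udell and A. Townsend, *Why are big data matrices approximately low rank?*, SIAM J. on Mathematics of Data Science 1 (2019), 144–160.

[17] A. Vandaele, *Strong NP-hardness of rank-2 nonnegative matrix factorization*, arXiv:2610.21874, 2026.

[18] K. Varadarajan and X. Xiao, *A near-linear algorithm for projective clustering integer points*, Proceedings of SODA, 2012. (Its peeling argument suggested the layered deletion in Lemma 5.1.)

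[19] A. Zhang and M. Wang, *Spectral state compression of Markov processes*, arXiv:1802.02920, 2018.

[20] Z. Zhu, X. Li, M. Wang and A. Zhang, *Learning Markov models via low-rank optimization*, arXiv:1907.00113, 2019.
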